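# AN ASYMPTOTICALLY MINIMAX ADAPTIVE ESTIMATOR OF A CENTER OF SYMMETRY UNDER A VANISHING FRACTION OF GROSS ERRORS

Claude

*Autonomous unpublished manuscript*

Independent observations come from an unknown symmetric distribution, apart from a given expected fraction $\varepsilon$ of gross errors. The center is to be estimated with overshoot and undershoot probabilities at most a given $\delta\le\frac14$. Suppose that $\varepsilon\to0$ and $\log(1/\delta)=o(n)$. Then one estimator attains, with asymptotic ratio one, the minimax error for known distribution at each symmetric density with finite Fisher information. In the same range, ratio one can be attained uniformly over all symmetric log-concave densities, of finite or infinite information, if and only if $n\varepsilon/\log(1/\delta)\to\infty$.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent, and let $X_i$ have distribution function

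$$(1-\varepsilon)F(x-\theta)+\varepsilon H_i(x).\tag{1.1}$$

Here $F$ is continuous and symmetric about $0$, and the $H_i$ are arbitrary. Following Huber [7], we measure the error of an estimator $T$ by

$$R(T,F)=\inf\{r:\ P[T>\theta+r]\le\delta\text{ and }P[T<\theta-r]\le\delta\text{ for all }\theta,H_1,\dots,H_n\}.$$

Let $R^*(F)$ be the infimum of $R(T,F)$ over all estimators, including randomized ones and those which use knowledge of $F$. The estimator $\hat\theta_n$ of (1.5) does not use $F$. We give conditions under which $R(\hat\theta_n,F)/R^*(F)\to1$.

The classical case is $\varepsilon=0$ with $\delta$ fixed. There Sacks [12], following a suggestion of Stein [13], constructed an estimator which is asymptotically normal with the Cramér–Rao variance $1/I(F)$, under conditions on the support and tails of $F$. Beran [1] and Stone [14] need only $I(F)<\infty$. Klaassen [9] showed that such convergence cannot be uniform over all symmetric $F$.

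Recent work keeps $\varepsilon=0$. Gupta, Lee and Price [5] give a finite-sample bound for distributions with finite variance, which has the sharp constant as $\delta\to0$. Compton and Valiant [4] come within logarithmic factors of the two-point testing rate for mixtures of symmetric log-concave densities. Wang and Gao [15] come within constant factors for all symmetric log-concave densities.

When $\varepsilon>0$ and $F$ is known and log-concave, Huber [7] found the exact minimax estimator. Rieder [10] gave the asymptotic theory for known models and $\varepsilon$ of order $n^{-1/2}$. For unknown $F$, Beran [2] obtained an efficient estimator which is stable under small Hellinger perturbations. Gross errors of order $n^{-1/2}$ need not be perturbations of that kind, and they change the optimal score. Rieder [11, Section 2.2] observes that the optimal robust scores satisfy Stein's necessary condition for adaptation. He reports that adaptive constructions valid uniformly over the shrinking neighborhoods had not been completely obtained.

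Theorem 1 gives such a construction for Huber's criterion, at every rate $\varepsilon\to0$ and every subexponential $\delta$. It contains the theorem of Sacks as a special case. Theorem 2 determines, within this range, exactly when the sharp constant can be attained uniformly over the log-concave densities.

The quantities $\varepsilon$, $\delta$ and those built from them depend on $n$, which is omitted from the notation. Limits are taken as $n\to\infty$.

**Assumption A.** $\varepsilon\ge0$, $\varepsilon\to0$, $0<\delta\le\frac14$, and $\log(1/\delta)=o(n)$.

Let $\Phi$ be the standard normal distribution function, and put

$$z=\Phi^{-1}(1-\delta),\qquad\alpha=zn^{-1/2}.$$

Then $z^2$ has the exact order $\log(1/\delta)$, and $\alpha\to0$. Let $\Psi$ be the set of odd, bounded, Lipschitz functions which are continuously differentiable off a finite set. With $\|\cdot\|_F$ the norm of $L_2(F)$, define

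$$\rho(F)=\inf\Big\{\alpha\|\psi\|_F+\varepsilon\|\psi\|_\infty:\ \psi\in\Psi,\ \int\psi'\,dF=1\Big\}.\tag{1.2}$$

The two terms are the stochastic error and the largest bias of an estimator with influence function $\psi$.

For $q\ge0$ let $\mathcal C_q$ consist of the symmetric $F$ with the following properties. The density $f$ is positive on an open interval and zero elsewhere. The function $h(u)=f(F^{-1}(u))$ is nondecreasing and locally absolutely continuous on $(0,\frac12]$, and $u^{-q}h'(u)$ is nonincreasing there. We allow $h(0+)>0$.

Every $\mathcal C_q$ contains all symmetric log-concave densities. For $q>0$ it also contains the symmetric densities with $f^{-q/(1+q)}$ convex, because $h^{1/(1+q)}$ is then concave. In particular the Cauchy law is in $\mathcal C_1$.

The estimator uses one tuning sequence $\eta>0$.

**Assumption B.** $\eta\to0$ and $(\varepsilon+\alpha^2)\eta^{-10}\to0$. If $\varepsilon/\alpha^2\to\infty$, then also $\eta^{10}\varepsilon/\alpha^2\to\infty$.

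Under Assumption A such a sequence always exists. Let $J$ be the largest integer with $\frac12(1+\eta)^{-J}\ge(\varepsilon+\alpha^2)\eta^{-10}$, and set

$$u_j=\tfrac12(1+\eta)^{j-J},\qquad d_j=u_j-u_{j-1},\qquad D(u)=4\varepsilon+\eta^{-1}\alpha u^{1/2}(u/u_0)^{1/8}.$$

Let $m=\lceil\eta n\rceil$. Write $X_-(u)$ and $X_+(u)$ for the $\lceil um\rceil$th smallest and the $\lceil um\rceil$th largest of $X_1,\dots,X_m$. For $u_0/2\le u\le\frac23$, with $D=D(u)$, put

$$l_-(u)=\tfrac12\{X_-(u-D)+X_+(u+D)\},\qquad l_+(u)=\tfrac12\{X_-(u+D)+X_+(u-D)\}.$$

The preliminary estimator is $\theta_0=\frac12(\max l_-+\min l_+)$. Define knots and density estimates by

$$x_j=\tfrac12\{X_+(u_j)-X_-(u_j)\}\ \ (0\le j<J),\qquad x_J=0,\qquad\hat h_j=\frac{d_j}{x_{j-1}-x_j}.\tag{1.3}$$

Given $a=(a_0,\dots,a_{J-1})$, put $a_J=0$. Let $\psi_a$ be the odd function which equals $a_j$ at $x_j$, is linear between knots, and is constant beyond $x_0$. With $\sum$ meaning $\sum_{j=1}^J$, let

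$$\begin{aligned}S(a)&=2\sum(a_{j-1}-a_j)\hat h_j,\\ \|a\|^2&=2u_0a_0^2+2\sum d_j\max(a_{j-1}^2,a_j^2),\\ L(a)&=\alpha\|a\|+\varepsilon\|a\|_\infty.\end{aligned}\tag{1.4}$$

Let $\hat a$ minimize the convex function $L$ subject to $S(a)=1$. If there are several minimizers, take the one of least Euclidean norm. Finally,

$$\hat\theta_n=\theta_0+\frac1{n-m}\sum_{i>m}\psi_{\hat a}(X_i-\theta_0),\qquad\hat\rho=L(\hat a).\tag{1.5}$$

If the knots are not strictly decreasing, put $\hat\theta_n=\theta_0$ and $\hat\rho=\infty$. The estimator is location and scale equivariant.

Thus $\hat\rho$ is an empirical version of (1.2). Several ingredients are borrowed. The use of spacings to estimate $h$ follows Sacks. Choosing an estimator by its estimated risk goes back at least to Jaeckel [8], and the sample is split as in Bickel [3]. The preliminary estimator is close in spirit to the procedures of [4] and [15].

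The purpose of the grid is that a shift by $\theta_0$ changes the mass of each cell by only a small fraction, whatever $F$ is. The step in (1.5) can therefore be linearized with no smoothness assumption.

**Theorem 1.** *Let Assumptions A and B hold.*

(a) *For each $\zeta>0$ there is an $n_0$, depending only on $\zeta$ and the sequences $\varepsilon,\delta,\eta$, with the following property. For $n\ge n_0$, all continuous symmetric $F$, and all $\theta$ and $H_i$,*

$$P[\hat\theta_n-\theta>(1+\zeta)\hat\rho]\le\delta,\qquad P[\hat\theta_n-\theta<-(1+\zeta)\hat\rho]\le\delta.$$

(b) *For each fixed continuous symmetric $F$, both $R(\hat\theta_n,F)$ and $R^*(F)$ equal $\rho(F)+o(\alpha+\varepsilon)$. So does $\hat\rho$, outside an event of probability $o(\delta)$. If $I(F)<\infty$, or if $F$ has a density of bounded variation and $\alpha=O(\varepsilon)$, then*

$$R(\hat\theta_n,F)/R^*(F)\to1.$$

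(c) *If $I(F)<\infty$, $\delta$ is fixed and $\varepsilon=o(n^{-1/2})$, then $n^{1/2}(\hat\theta_n-\theta)$ tends in law to $N(0,1/I(F))$, uniformly in $\theta$ and the $H_i$.*

**Theorem 2.** *Let Assumptions A and B hold.*

(a) *If $n\varepsilon/\log(1/\delta)\to\infty$, then for each $q\ge0$ both $R(\hat\theta_n,F)/\rho(F)$ and $R^*(F)/\rho(F)$ tend to $1$, uniformly in $F\in\mathcal C_q$.*

(b) *If $n\varepsilon/\log(1/\delta)$ does not tend to infinity, then every sequence of estimators $T_n$ satisfies*

$$\limsup_n\ \sup_F\ R(T_n,F)/R^*(F)>1,$$

*where the supremum is over the symmetric log-concave densities.*

Theorem 2(a) gives exact constants at rates faster than $n^{-1/2}$. For the uniform law on $[-1,1]$ we have $\rho=\varepsilon$. For the density $(1-|x|)_+$ and $\alpha^2\ll\varepsilon\ll\alpha$, clipping the score at $\alpha/\varepsilon$ gives $\rho\sim\alpha\{2\log(\alpha/\varepsilon)\}^{-1/2}$.

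The estimator must be given $\varepsilon$ and $\delta$. Fixed $\varepsilon>0$ is not treated, nor are gross errors chosen after inspection of the sample.

Section 2 contains the linearization and a testing bound. The theorems are proved in Sections 3 and 4.

## 2. Preliminaries

In studying $\hat\theta_n$ we take $\theta=0$. We write $\rho=\rho(F)$, $D_j=D(u_j)$ and $\Delta_j=|a_{j-1}-a_j|$. In this section $c,C$ denote positive absolute constants, and statements hold for all $n$ beyond a bound which does not depend on $F$ or the $H_i$.

Since $u_0\ge(\varepsilon+\alpha^2)\eta^{-10}$ and $d_j=\eta u_{j-1}$,

$$D(u)\le C\eta^4u\ \ (u\ge u_0/8),\qquad D_j\le C\eta^3d_j,\qquad(\varepsilon+\alpha^2)\|a\|_\infty^2\le\eta^9\|a\|^2.\tag{2.1}$$

In particular $D(u+O(D(u)))\sim D(u)$, uniformly for $u\ge u_0/8$. We also have

$$\sum\Delta_jD_j^2/d_j\le C\eta L(a).\tag{2.2}$$

Indeed, the first term of $D$ contributes at most $C\|a\|_\infty\varepsilon^2/(\eta^2u_0)\le C\eta^8\varepsilon\|a\|_\infty$. By Cauchy–Schwarz, the second contributes at most

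$$C\eta^{-3}\alpha^2\|a\|\Big(\sum(u_j/u_0)^{1/2}d_j^{-1}\Big)^{1/2}\le C\eta^{-4}\alpha^2u_0^{-1/2}\|a\|\le C\eta\alpha\|a\|.$$

Let $\Omega$ be the event that $F(X_-(u))$ and $F(-X_+(u))$ are both within $D(u)/2$ of $u$ for all $u\in[u_0/4,\frac34]$.

**Lemma 1.** *$P(\Omega^c)=o(\delta)$, uniformly in $F$ and the $H_i$.*

**Proof.** Let $G$ be the empirical distribution function of $F(X_1),\dots,F(X_m)$. Each of these variables has a distribution function within $\varepsilon$ of the uniform one. For $u_0/8\le v\le1$, Bernstein's inequality gives

$$P[|G(v)-v|>\varepsilon+D(v)/10]\le2e^{-cmD(v)^2/v}\le2\exp\{-c\eta^{-1}z^2(v/u_0)^{1/4}\}.$$

Apply this at the multiples of $\eta(\varepsilon+\alpha^2)$, a spacing which is $o(D(v))$. At most $C2^i\eta^{-11}$ of them lie in $[2^iu_0,2^{i+1}u_0]$, for $i\ge-3$. The probabilities therefore sum to at most $C\eta^{-11}e^{-cz^2/\eta}=o(\delta)$.

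Outside these events, monotonicity gives $|G(v)-v|\le0.4D(v)$ on $[u_0/6,0.9]$. Hence $G(u-D(u)/2)<u\le G(u+D(u)/2)$, which gives the assertion for $X_-(u)$. For $X_+(u)$, apply the same argument to the $-X_i$. ∎

**Lemma 2.** *On $\Omega$ the knots are strictly decreasing. Moreover, for every $a$ and every $|t|\le|\theta_0|$,*

$$\int\psi_a^2(x-t)\,dF(x)\le(1+C\eta)\|a\|^2,\tag{2.3}$$

$$(|\theta_0|+\rho)\,\Big|\int\psi_a'(x-t)\,dF(x)-S(a)\Big|\le C\eta L(a),\tag{2.4}$$

$$|\theta_0S(a)|\le C\eta\|a\|_\infty.\tag{2.5}$$

**Proof.** For $j<J$ the point $-x_j$ lies between $X_-(u_j)$ and $-X_+(u_j)$. Thus

$$|F(-x_j)-u_j|\le D_j/2\qquad(0\le j\le J),\tag{2.6}$$

and the knots are strictly decreasing by (2.1).

Fix $u\in[u_0/2,\frac23]$ and let $D=D(u)$. On $\Omega$,

$$u-2D<F(X_-(u-D))<u<F(-X_+(u+D))<u+2D.$$

So $l_-(u)<0$, and $2|l_-(u)|$ is the length of an interval whose image under $F$ lies in $(u-2D,u+2D)$. In the same way $l_+(u)>0$, with the corresponding property. Since this holds for all $u$, we have $l_-(u)\le\theta_0\le l_+(u)$.

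It follows that no interval of length at most $|\theta_0|$ has an image containing $[u-2D,u+2D]$. Taking $u=F(x)\pm\frac52D(F(x))$, we obtain

$$|F(x+t)-F(x)|\le5D(F(x))\qquad\text{if }\tfrac34u_0\le F(x)\le\tfrac12,\ |t|\le|\theta_0|.\tag{2.7}$$

Let $X$ have law $F$. By (2.6), (2.7) and symmetry,

$$P[x_j<|X-t|\le x_{j-1}]=2d_j+O(D_j),\qquad P[|X-t|>x_0]=2u_0+O(D_0).\tag{2.8}$$

This proves (2.3). It also gives

$$\Big|\int\psi_a'(x-t)\,dF-S(a)\Big|\le C\sum\Delta_j\hat h_jD_j/d_j.\tag{2.9}$$

Next consider the identity

$$\int_{-x_{j-1}}^{-x_j}\{F(x+\theta_0)-F(x)\}\,dx=\int_0^{\theta_0}\{F(t-x_j)-F(t-x_{j-1})\}\,dt.$$

By (2.7), the left side is at most $CD_j(x_{j-1}-x_j)$ in absolute value. The right side is $\theta_0(d_j+O(D_j))$. Hence $|\theta_0|\hat h_j\le CD_j$.

Now take the function $\psi_a$ with $a_i=1$ for $i<j$ and $a_i=0$ for $i\ge j$. It has $\int\psi_a'\,dF\ge\hat h_j$ and $\|\psi_a\|_F^2\le3u_j$. So (1.2) gives $\rho\hat h_j\le\alpha(3u_j)^{1/2}+\varepsilon\le D_j$.

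These two bounds on $\hat h_j$, with (2.9) and (2.2), prove (2.4). Finally, $|\theta_0S(a)|\le C\sum\Delta_jD_j$, and (2.5) follows from (2.1). ∎

We turn to testing. For probability densities $p_+,p_-$ put $\ell=\log(p_+/p_-)$ and $\mathcal A=\int(p_+p_-)^{1/2}$. Write $p_\pm^n$ for the product densities and $\Lambda=\sum_{i=1}^n\ell(X_i)$. The least sum of the two error probabilities of a test is

$$\int\min(p_+^n,p_-^n)=\mathcal A^n\,E_*e^{-|\Lambda|/2},\tag{2.10}$$

where under $E_*$ the $X_i$ are i.i.d. with density $(p_+p_-)^{1/2}/\mathcal A$.

Suppose that $p_+$ has the form (1.1) with $(F,\theta)=(F_1,r)$, and that $p_-$ has that form with $(F_2,-r)$. The test based on the sign of an estimator $T$ shows that

$$\int\min(p_+^n,p_-^n)>2\delta\quad\text{implies}\quad\max_iR(T,F_i)\ge r.\tag{2.11}$$

We shall also use the elementary inequalities

$$\tfrac14\ell^2(p_+p_-)^{1/2}\le(p_+^{1/2}-p_-^{1/2})^2\le\tfrac14|\ell|\,|p_+-p_-|.\tag{2.12}$$

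**Lemma 3.** *Fix $\beta<1$. Consider a sequence of pairs with $p_-(x)=p_+(-x)$ and $\int(p_+^{1/2}-p_-^{1/2})^2\le\beta^2\alpha^2$. Suppose that $\int_{|\ell|>\tau}(p_++p_-)=o(\alpha^2)$ for each $\tau>0$. Then (2.10) eventually exceeds $2\delta$.*

**Proof.** The last hypothesis remains true if $\tau\to0$ slowly enough. Restrict each coordinate in (2.10) to the symmetric set $\{|\ell|\le\tau\}$. This can only decrease the integral.

The restricted affinity satisfies $\mathcal A^n\ge\exp\{-(\beta^2+o(1))z^2/2\}$. Under the restricted $E_*$ the terms of $\Lambda$ are symmetric and bounded by $\tau$. By (2.12), $E_*\Lambda^2\le(4\beta^2+o(1))z^2$.

It suffices to consider subsequences on which $z$ has a limit. If $z\to\infty$, Jensen's inequality gives $E_*e^{-|\Lambda|/2}\ge e^{-Cz}$, and the result follows from $\delta\le e^{-z^2/2}$. If $z\to z_0<\infty$, let $Z$ be standard normal. By Lindeberg's theorem the lower limit of (2.10) is at least

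$$e^{-\beta^2z_0^2/2}Ee^{-\beta z_0|Z|}=2\{1-\Phi(\beta z_0)\}>2\{1-\Phi(z_0)\}.\qquad∎$$

## 3. Proof of Theorem 1

*Coverage.* Condition on $X_1,\dots,X_m$ and suppose that $\Omega$ holds. Write $\hat\psi=\psi_{\hat a}$. Since $\int\hat\psi\,dF=0$ and $S(\hat a)=1$, integrating (2.4) over $t$ gives

$$\Big|\theta_0+\int\hat\psi(x-\theta_0)\,dF\Big|\le C\eta\hat\rho.$$

By (1.1) and (2.5), the conditional mean $M$ of $\hat\theta_n$ therefore satisfies

$$|M|\le C\eta\hat\rho+\varepsilon|\theta_0|+\varepsilon\|\hat a\|_\infty\le\varepsilon\|\hat a\|_\infty+C\eta\hat\rho.\tag{3.1}$$

Put $Z_n=(n-m)^{1/2}(\hat\theta_n-M)/\|\hat a\|$. By (2.1) and (2.3), this is a sum of independent centered terms, each bounded by $C\eta^4/z$, with total variance at most $1+C\eta$. For large $n$, (3.1) shows that $\hat\theta_n>(1+\zeta)\hat\rho$ implies $Z_n>(1+\zeta/3)z$.

Consider any sequence of such sums. Along a subsequence with $z\to\infty$, Bernstein's inequality bounds the probability of the last event by $\exp\{-(1+\zeta/3)^2z^2/(2+o(1))\}=o(\delta)$. Along a subsequence with $z\to z_0<\infty$, Lindeberg's theorem bounds its upper limit by $1-\Phi((1+\zeta/3)z_0)$.

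Thus the probability divided by $\delta$ has upper limit less than $1$, uniformly in $F$, the $H_i$ and the outcome in $\Omega$. With Lemma 1 we obtain, for $n\ge n_0$,

$$P\big(\{\hat\theta_n>(1+\zeta)\hat\rho\}\cup\Omega^c\big)\le\delta.$$

The other tail is treated in the same way. This proves (a). It also shows that, uniformly in $F$,

$$R(\hat\theta_n,F)\le(1+o(1))\sup_\Omega\hat\rho.\tag{3.2}$$

Inserting $\hat\psi$ in (1.2) and using (2.3) and (2.4), we find in addition that

$$\rho\le(1+C\eta)\hat\rho\quad\text{on }\Omega.\tag{3.3}$$

*The upper bound in* (b). Write $\rho=(\alpha+\varepsilon)v(s)$, where $s=\varepsilon/(\alpha+\varepsilon)$ and

$$v(s)=\inf\Big\{(1-s)\|\psi\|_F+s\|\psi\|_\infty:\ \psi\in\Psi,\ \int\psi'dF=1\Big\}.$$

The function $v$ is finite, concave and upper semicontinuous on $[0,1]$, so it is continuous. Passing to subsequences, we may assume that $s\to s_0$.

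Fix $\psi\in\Psi$ with $\int\psi'dF=1$, and put $a_j=\psi(x_j)$. Then $\|a\|_\infty\le\|\psi\|_\infty$. Take any sequence of outcomes in $\Omega$. By (2.6), the largest $F$-mass of an interval determined by the points $\pm x_j$ tends to $0$.

For $F$-almost every $x$ we have $F(y)\ne F(x)$ whenever $y\ne x$. The interval containing such an $x$ therefore shrinks to $x$. Dominated convergence and (2.8) give $\|a\|\to\|\psi\|_F$ and $\int\psi_a'dF\to1$. Since $\Delta_j\hat h_j\le d_j\|\psi'\|_\infty$, (2.9) and (2.1) give $S(a)\to1$.

Now $\hat\rho\le L(a)/S(a)$. Choosing $\psi$ nearly optimal for $v(s_0)$, we conclude that

$$\sup_\Omega\hat\rho\le\rho+o(\alpha+\varepsilon).\tag{3.4}$$

*The lower bound in* (b). The main step requires no regularity of $F$.

**Lemma 4.** *If $\varepsilon/\alpha^2\to\infty$, then $R^*(F)\ge(1-o(1))\rho(F)$, uniformly over all continuous symmetric $F$.*

**Proof.** Let $F$ depend on $n$, and assume $\rho>0$. Fix $\beta<1$ and put $r=\beta\rho$. For every compactly supported $C^1$ function $\psi$, applying (1.2) to its odd part gives

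$$r\Big|\int\psi'dF\Big|\le\beta\alpha\|\psi\|_F+\beta\varepsilon\|\psi\|_\infty.$$

Apply the Hahn–Banach theorem to the pairs $(\psi,\psi)$ in $L_2(F)\times C_0(\mathbb R)$. We obtain a function $g$ with $\|g\|_F\le\beta\alpha$ and a signed measure $\nu$ with total variation norm $\|\nu\|\le\beta\varepsilon$ such that

$$r\int\psi'dF=\int\psi g\,dF+\int\psi\,d\nu.\tag{3.5}$$

By symmetry we may take $g$ and $\nu$ odd.

Clip $g$ at $\pm\tau$, where $\tau=\alpha\varepsilon^{-1/2}\to0$, and add the removed part of the measure $gF$ to $\nu$. That part has norm at most $\alpha^2/\tau=o(\varepsilon)$. So we may assume that $|g|\le\tau$ and $\|\nu\|\le\varepsilon$.

Let a subscript $t$ denote translation of a measure by $t$. Let $\langle\cdot\rangle$ denote the average over $t\in[-r,r]$. Put $\bar F=\langle F_t\rangle$ and $w(t)=(t+r)/(2r)$. By (3.5), $r\,dF_t/dt=(gF+\nu)_t$ in the weak sense. Hence

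$$F_r-F_{-r}=2\langle(gF+\nu)_t\rangle,\qquad F_r=\bar F+2\langle w(t)(gF+\nu)_t\rangle.$$

With $\nu=\nu^+-\nu^-$ the Jordan decomposition, define

$$Q_+=F_r+2\langle\nu^-_t\rangle,\qquad Q_-=F_{-r}+2\langle\nu^+_t\rangle.$$

These measures are mirror images of each other, and each has mass $1+\|\nu\|$. After normalization they have the form (1.1) with $\theta=\pm r$. Since $w\nu+\nu^-\ge0$, the preceding identities give

$$Q_\pm\ge(1-2\tau)\bar F,\qquad Q_+-Q_-=2\langle(gF)_t\rangle=2\bar g\bar F.$$

Here $|\bar g|\le\tau$, and $\int\bar g^2d\bar F\le\|g\|_F^2$ by Jensen's inequality. The normalized pair therefore has $|\ell|\le C\tau$ and

$$\int(p_+^{1/2}-p_-^{1/2})^2\le\beta^2\alpha^2/(1-2\tau).$$

Lemma 3, with a slightly larger $\beta$, and (2.11) give $R^*(F)\ge r$ for large $n$. ∎

If $s_0>0$, Lemma 4 applies and gives $R^*(F)\ge\rho-o(\alpha+\varepsilon)$.

Suppose that $s_0=0$. We use the following result of Huber [6]. The supremum of $(\int\psi'dF)^2/\|\psi\|_F^2$ over compactly supported $C^1$ functions is finite exactly when $F$ has an absolutely continuous density with $\int f'^2/f<\infty$, and the two quantities then agree. Their common value is $I=I(F)$. Together with integration by parts and Cauchy–Schwarz, this gives $v(0)=I^{-1/2}$.

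If $I=\infty$ there is nothing to prove. Otherwise take $p_\pm(x)=f(x\mp r)$, with $r=\beta\alpha I^{-1/2}$ and $\beta<1$. Since $\int((f^{1/2})')^2=I/4$, we have $\int(p_+^{1/2}-p_-^{1/2})^2\le\beta^2\alpha^2$.

Moreover $(p_+^{1/2}-p_-^{1/2})/r$ converges in $L_2$ to $-2(f^{1/2})'$, which vanishes almost everywhere on $\{f=0\}$. On $\{f>0\}$ we have $\ell\to0$ pointwise. Hence, for each $\tau>0$,

$$\int_{|\ell|>\tau}(p_++p_-)\le C_\tau\int_{|\ell|>\tau}(p_+^{1/2}-p_-^{1/2})^2=o(\alpha^2).$$

Lemma 3 and (2.11) again give $R^*(F)\ge\rho-o(\alpha+\varepsilon)$.

With (3.2)–(3.4), this proves the expansions in (b). If $I<\infty$, then $\rho\ge(\alpha+\varepsilon)I^{-1/2}$. If $f$ has finite total variation $\operatorname{var}(f)$, then $\rho\ge\varepsilon/\operatorname{var}(f)$. The assertion about the ratio follows.

*Proof of* (c). Here $\hat\rho\sim\rho\sim\alpha I^{-1/2}$ on $\Omega$. By (2.4), $\int\hat\psi'(x-\theta_0)dF\to1$. Integration by parts, Cauchy–Schwarz and (2.3) give

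$$\frac{1-o(1)}I\le\operatorname{Var}_F\hat\psi(X-\theta_0)\le(1+o(1))\|\hat a\|^2\le(1+o(1))\frac{\hat\rho^2}{\alpha^2}=\frac{1+o(1)}I.$$

Thus $\|\hat a\|^2\to1/I$ and $\varepsilon\|\hat a\|_\infty=\hat\rho-\alpha\|\hat a\|=o(\alpha)$. By (3.1), $M=o(n^{-1/2})$.

A variance under (1.1) is at least $1-\varepsilon$ times the variance under $F$. So the conditional variance of $Z_n$ tends to $1$, and Lindeberg's theorem completes the proof. ∎

## 4. Proof of Theorem 2

*Proof of* (a). The hypothesis says that $\varepsilon/\alpha^2\to\infty$. By Lemma 4 and (3.2), it suffices to show that $\hat\rho\le(1+o(1))\rho$ on $\Omega$, uniformly over $\mathcal C_q$. Constants may now depend on $q$.

Let $\mu$ be the measure on $[0,\frac12]$ with density $h'$ and an atom $h(0+)$ at $0$. Fubini's theorem gives

$$\int\psi'dF=2\int\psi(-F^{-1}(u))\,\mu(du),\qquad\psi\in\Psi,\tag{4.1}$$

where $F^{-1}(0)$ is the left endpoint of the support. In particular $\rho>0$. Choose $\psi$ within a factor $1+\eta$ of the infimum in (1.2), and put $b=\|\psi\|_\infty$.

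Among functions $A$ on $[0,\frac12]$ with $|A|\le b$ and $2\int A^2du\le\|\psi\|_F^2$, the integral $\int A\,d\mu$ is maximized by

$$A(0)=b,\qquad A(u)=\min\{b,\omega h'(u)\}\quad(u>0).$$

Here $\omega>0$ makes the quadratic constraint an equality. If there is no such $\omega$, we take $\omega=\infty$, with $\infty\cdot0=0$. The reason is that this $A$ maximizes $Ah'-A^2/(2\omega)$ pointwise. Thus $2\int A\,d\mu\ge1$, and $u^{-q}A(u)$ is nonincreasing.

Put $a_j=b$ for $j\le2$. For $3\le j<J$, let $a_j$ be the supremum of $A$ over $[u_{j-2},u_{j+2}]\cap[0,\frac12]$. For $j\ge4$,

$$\max(a_{j-1},a_j)\le(1+\eta)^{6q}A(u)\qquad\text{for all }u\in[u_{j-4},u_{j-3}].$$

The last interval has length $d_j/(1+\eta)^3$. Therefore

$$\|a\|^2\le(1+C\eta)\|\psi\|_F^2+Cu_0b^2.$$

Assumption B gives $\alpha u_0^{1/2}=o(\varepsilon)$. Hence $L(a)\le(1+o(1))\rho$.

By (2.6), the image of $[-x_{j-1},-x_j]$ under $F$ lies in $[u_{j-2},u_{j+1}]$. It follows that $\psi_a(-F^{-1}(u))\ge A(u)$ for $u\le u_{J-2}$. For the remaining $u$ the left side is nonnegative. Since $u^{-2q}A(u)h'(u)$ is nonincreasing,

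$$\int_{u_{J-2}}^{1/2}Ah'\le C\eta\int_{1/8}^{1/4}Ah'\le C\eta\int A\,d\mu.$$

So (4.1) gives $\int\psi_a'dF\ge1-C\eta$, and (2.4) gives $S(a)\ge1-o(1)$. Thus $\hat\rho\le L(a)/S(a)\le(1+o(1))\rho$, as required.

*Proof of* (b). Put $\sigma=\alpha^2$. Pass to a subsequence on which $2\varepsilon/\sigma\to\kappa<\infty$ and $z$ has a finite or infinite limit. Constants may now depend on these limits.

We first recall the construction of Huber [7]. Let $f$ be symmetric, positive and log-concave, with $\log f$ Lipschitz. Given $r>0$, let $K\ge1$ be the least number such that

$$\int\{f(x-r)/K-f(x+r)\}_+\,dx\le\varepsilon/(1-\varepsilon).$$

Let $p_-$ be the density proportional to $\max\{f(x+r),f(x-r)/K\}$, and let $p_+(x)=p_-(-x)$. Then $p_\pm$ has the form (1.1) with $\theta=\pm r$. Put $e(r)=\frac12\int\min(p_+^n,p_-^n)$. Huber's result is that

$$e(r)\le\delta\quad\text{implies}\quad R^*(F)\le r.\tag{4.2}$$

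To see this, note that $\ell$ is nondecreasing and that $p_-$ puts all its contamination where $\ell$ is largest. Let $T$ be $\sup\{t:\sum_i\ell(X_i-t)>0\}$ or $\inf\{t:\sum_i\ell(X_i-t)<0\}$, each with probability $\frac12$. Then $P[T>\theta+r]\le P_-[\Lambda>0]+\frac12P_-[\Lambda=0]=e(r)$, and likewise for the other tail.

We apply this to densities with a flat top,

$$f(x)\propto\lambda\big((|x|-1)/\sigma\big),\qquad\lambda=e^{-W}.$$

Here $W$ is convex, vanishes on a left half-line, and is eventually linear and increasing. Such an $f$ is log-concave, and its normalizing constant is $2+O(\sigma)$.

Let $r=\sigma t$ and $y=(x-1)/\sigma$. On $x>0$, the densities $p_+$ and $p_-$ are a common multiple $\frac12+O(\sigma)$ of

$$U(y)=\lambda(y-t)\quad\text{and}\quad V(y)=\max\{\lambda(y+t),U(y)/K\}.$$

The function $V-\lambda(\cdot+t)$ is monotone in $K$, and its integral tends to $\min(\kappa,2t)$. It therefore converges in $L_1$, and the limit varies continuously in $L_1$ with $t$ and $\lambda$. Using the limiting $V$, put

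$$\mathcal E(t)=\int(U^{1/2}-V^{1/2})^2dy.$$

Then $\mathcal E$ is continuous, and

$$e(\sigma t)\le\mathcal A^n=\exp\{-(\mathcal E(t)+o(1))z^2/2\}.\tag{4.3}$$

From $\int(U-V)\le2t$ and (2.12) we get

$$\mathcal E(t)\le2t,\qquad\mathcal E(t)\le\tfrac12t\log K.\tag{4.4}$$

For $W(y)=y_+$, integration over $[0,t]$ gives $\mathcal E(t)\ge t/2-1-\kappa$. Translating $W$ does not change $\mathcal E$.

*Case 1: $z$ has a finite limit.* Then $\sigma$ has exact order $1/n$. Let $F_1$ correspond to $W=y_+$ and $F_2$ to $W=(y+2t_0+1)_+$. By (4.3) we may choose the constant $t_0$ so that, eventually, $e_i(\sigma t_0)<\delta$ for $i=1,2$.

Each $e_i$ is continuous and tends to $\frac12$ at $0$. So there is an $r_i\le\sigma t_0$ with $e_i(r_i)=\delta$, and $R^*(F_i)\le r_i$ by (4.2).

Let $p_{i\pm}$, $\ell_i$ and $\Lambda_i$ refer to $(F_i,r_i)$. The total variation distance between $p_{i+}^n$ and $p_{i-}^n$ is $1-2\delta\ge\frac12$. With (2.12) this gives

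$$\tfrac14\le n\int(p_{i+}^{1/2}-p_{i-}^{1/2})^2\le Cnr_i\max\ell_i.$$

Hence $c_0\le\max\ell_i\le2t_0$ for some $c_0>0$. Fix an integer $k$ with $kc_0\ge2t_0+c_0$. Let $\Gamma$ be the set of samples with

- one observation in $[-1-(t_0+1)\sigma,\,-1-t_0\sigma]$,
- $k$ observations in $[1-(t_0+1)\sigma,\,1-t_0\sigma]$,
- all others in $|x|\le1-(3t_0+1)\sigma$.

On the first interval $\ell_1=-\max\ell_1$. On the second, $\ell_1=0$ and $\ell_2=\max\ell_2$. On the third, both vanish. Thus $\Lambda_1\le-c_0$ and $\Lambda_2\ge c_0$ on $\Gamma$. All four product densities are at least $c2^{-n}$ on $\Gamma$, and $\Gamma$ has Lebesgue measure at least $c2^n$.

Let $\phi$ be the conditional probability, given the sample, that $T_n>0$. As a test between $p_{i-}^n$ and $p_{i+}^n$, it has error sum

$$2\delta+\int\phi\,(p_{i-}^n-p_{i+}^n)_++\int(1-\phi)(p_{i+}^n-p_{i-}^n)_+.$$

For $i=1$ the excess over $2\delta$ is at least $c2^{-n}\int_\Gamma\phi$. For $i=2$ it is at least $c2^{-n}\int_\Gamma(1-\phi)$. One of the two excesses is therefore at least a constant $c_1>0$.

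Suppose that $R(T_n,F_i)<(1+\zeta)r_i$ for both $i$. Move $\theta$ from $\pm r_i$ to $\pm(1+\zeta)r_i$, keeping the contaminating distributions. Each error probability is then at most $\delta$, while each product measure moves by at most $Cn\zeta r_i\le C\zeta$ in total variation. Hence $c_1\le C\zeta$. So $\zeta$ is bounded away from $0$, which proves (b) in this case.

*Case 2: $z\to\infty$.* Now $\delta=\exp\{-(1+o(1))z^2/2\}$. Choose $t_0$ with $\mathcal E(t_0)>1$ for $W=y_+$. Put $B=4t_0+2$ and take

$$W(y)=(y-B)_++\gamma\int_0^{y_+}\min(v,B)\,dv.$$

Fix $\gamma>0$ so small that $\mathcal E(t_0)>1$ still holds and $2t_0\gamma B<1/(2t_0)$.

Let $0<\xi<\frac14$ be a small constant. By continuity and (4.4), there is a $t\in[\frac14,t_0]$ with $\mathcal E(t)=1-4\xi^2$. By (4.4), $\log K\ge1/t_0$, both in the limit and for large $n$. On $y\le B-t$ we have $\log\{U(y)/\lambda(y+t)\}<1/(2t_0)$. So there $V(y)=\lambda(y+t)$, with a fixed margin to spare.

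Fix a four-dimensional space of smooth functions supported in $[1,\frac54]$. For $\varphi$ in this space with $\int\varphi^2=1$, put

$$\pi(y)=\varphi(y)-\varphi(y-2t),\qquad\lambda_1^{1/2}=\lambda^{1/2}+\xi\pi,\qquad\lambda_2^{1/2}=\lambda^{1/2}-\xi\pi.$$

Since $W''=\gamma$ on $(0,B)$, the corresponding distributions $F_1,F_2$ are log-concave for small $\xi$. The perturbation affects $U$ and $V$ only where $y\le B-t$. For small $\xi$ it therefore leaves $K$ unchanged, and

$$U_i^{1/2}=U^{1/2}\pm\xi\pi(\cdot-t),\qquad V_i^{1/2}=V^{1/2}\pm\xi\pi(\cdot+t),$$

with the upper sign for $i=1$. The required smallness of $\xi$, and the constants below, are uniform in $t$ and $\varphi$. The translates of $\varphi$ by multiples of $2t$ have disjoint supports, so

$$\int\{\pi(y-t)-\pi(y+t)\}^2dy=6,\qquad\int\{\pi(y-t)+\pi(y+t)\}^2dy=2.\tag{4.5}$$

Holding $t$ fixed, regard $g(\xi)=\int(U_1V_2)^{1/2}\log(U_1/V_2)$ as a smooth function of the amplitude. The three quantities

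$$\int\lambda^{1/2}\pi,\qquad\int(U^{1/2}-V^{1/2})\{\pi(\cdot-t)-\pi(\cdot+t)\},\qquad g'(0)$$

are linear in $\varphi$. Choose $\varphi$ so that all three vanish.

By the second condition and (4.5), $\mathcal E_1(t)=\mathcal E_2(t)=1+2\xi^2$. By continuity both exceed $1$ at some $t'<t$. Then (4.2) and (4.3) give

$$R^*(F_i)\le\sigma t'\qquad(i=1,2)\tag{4.6}$$

for large $n$.

Now compare $p_{1+}$ with $p_{2-}$, at $r=\sigma t$. By the first condition they have the same normalizing constant. They are proportional to $(U_1,V_2)$ on the right half-line and, after reflection, to $(V_1,U_2)$ on the left. By (4.5),

$$\tfrac12\int(U_1^{1/2}-V_2^{1/2})^2+\tfrac12\int(U_2^{1/2}-V_1^{1/2})^2=\mathcal E(t)+2\xi^2=1-2\xi^2.$$

So for this pair $\mathcal A^n=\exp\{-(1-2\xi^2+o(1))z^2/2\}$. By the third condition,

$$E_*\Lambda=(\tfrac12+o(1))z^2\{g(\xi)-g(-\xi)\}=O(\xi^3z^2).$$

By (2.12), the variance of $\Lambda$ under $E_*$ is $O(z^2)$. Jensen's inequality in (2.10) now gives

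$$\int\min(p_{1+}^n,p_{2-}^n)\ge\exp\{-(1-2\xi^2+C\xi^3+o(1))z^2/2\}.$$

If $\xi$ is small enough, this eventually exceeds $2\delta$. By (2.11) and (4.6), every $T_n$ then satisfies

$$\max_iR(T_n,F_i)/R^*(F_i)\ge t/t'>1.\qquad∎$$
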